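# The Independence Needed for the Moments of the Maximum Queue Length During a Busy Period

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum length $L$ of the $M/M/1$ queue during a busy period is determined by a sequence of biased coin tosses, one for each arrival or departure. Eschenfeldt, Gross and Pippenger expanded the moments of $L$ as the load $\lambda$ tends to $1$. We determine how much of their result remains true when the tosses, counted from the start of the busy period, are assumed only to be $k$-wise independent. Write $\Lambda=\log\bigl(1/(1-\lambda)\bigr)$. The threshold for the leading term of any fixed moment is $k=\Lambda^{2+o(1)}$. For Euler's constant in the mean it is $k=\Lambda^{4+o(1)}$, and for the complete expansions it is $k=(1-\lambda)^{-2+o(1)}$. The lower bounds come from a construction (not required to be stationary), and the upper bounds hold for all $k$-wise independent sequences with the correct bias.

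**Keywords:** Queueing theory, gambler's ruin, limited independence, asymptotic expansions.

**Subject Classification:** 60K25, 60G50, 68Q87

## 1. Introduction

We regard a busy period of the $M/M/1$ queue as a function of the coin tosses that drive it. Let the load be $\lambda$, where $1/2\le\lambda<1$, and put
$$\varepsilon=1-\lambda,\qquad \Lambda=\log(1/\varepsilon).$$
Each toss $X_t$ equals $+1$ (an arrival) with probability $\lambda/(1+\lambda)$, and otherwise equals $-1$ (a departure). Its mean is $-\mu$, where $\varepsilon/2\le\mu\le\varepsilon$. Let $S_t=1+X_1+\cdots+X_t$, let $\tau$ be the time of ruin (the first $t$ with $S_t=0$), and let $L=\sup_{t<\tau}S_t$.

We write $\Pr_0$ and $\mathrm{Ex}_0$ when the tosses are independent. The walk started from $x$ then reaches $l\ge x$ before $0$ with probability $h(x)/h(l)$, where
$$h(x)=\sum_{0\le i<x}\lambda^{-i},\qquad x\le h(x)\le xe^{2\varepsilon x}\tag{1.1}$$
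(see for example Feller [F, Ch. XIV]). For an integer $m\ge1$, setting $\Delta(l)=l^m-(l-1)^m$, we obtain
$$\mathrm{Ex}_0[L^m]=\sum_{l\ge1}\frac{\Delta(l)}{h(l)}.\tag{1.2}$$
Eschenfeldt, Gross and Pippenger [E1] reduced (1.2) to Lambert series. They found that
$$\mathrm{Ex}_0[L]=\Lambda+\gamma+O(\varepsilon\Lambda),\qquad \mathrm{Ex}_0[L^m]\sim m!\,\zeta(m)\,\varepsilon^{1-m}\quad(m\ge2),\tag{1.3}$$
and they extended these formulas to expansions with error $O(\varepsilon^N)$ for every $N$.

Our goal is to find how far the hypothesis of independence in these results can be weakened. Call a distribution of the sequence of tosses a *$k$-law* if each toss has the bias above and any $k$ tosses are independent. Equivalently, every polynomial of degree at most $k$ in the tosses has the same expectation as under $\Pr_0$. Such sequences arise when a simulation is driven by a $k$-wise independent generator. The tosses are numbered from the start of a single busy period, and we do not require stationarity.

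In Section 2, we shall construct $k$-laws for which the $l$-th term of (1.2) is multiplied by a small power of $l$, positive or negative.

*Theorem 1:* There are absolute constants $c_0,C_0>0$ with the following property. Let $m,k\ge1$, and suppose that $a=\lceil C_0\sqrt k\,\rceil$ is at most $b=\lfloor1/\varepsilon\rfloor$. Let $|\alpha|\le c_0/\sqrt k$, and put $\omega(l)=(\bar l/a)^\alpha$, where $\bar l$ is the point of $[a,b]$ nearest to $l$. Then there is a $k$-law, depending on $\lambda$, $m$ and $\alpha$, for which
$$\mathrm{Ex}[L^m]=\sum_{l\ge1}\frac{\Delta(l)\,\omega(l)}{h(l)}.\tag{1.4}$$

Thus for fixed $k$ the mean of $L$ can grow as a power of $1/\varepsilon$ (take $\alpha=c_0/\sqrt k$). It can also remain $O(\sqrt k)$ as $\lambda\to1$ (take $\alpha=-c_0/\sqrt k$).

In Sections 3 through 6, we shall show that no $k$-law does much worse once $k$ somewhat exceeds $\Lambda^2$. Let $\mathrm{Err}_m(\lambda,k)$ be the supremum of $\bigl|\mathrm{Ex}[L^m]/\mathrm{Ex}_0[L^m]-1\bigr|$ over all $k$-laws.

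*Theorem 2:* Fix $m\ge1$ and $0<\eta<1/2$. If $k$ is sufficiently large and $\Lambda\le k^{1/2-\eta}$, then
$$\mathrm{Err}_m(\lambda,k)\le\Lambda\,k^{-1/2+\eta}.\tag{1.5}$$
If $\lambda$ is sufficiently close to $1$ and $1\le k\le\varepsilon^{-2+\eta}$, then, for a constant $c_\eta>0$,
$$\mathrm{Err}_m(\lambda,k)\ge c_\eta\,\Lambda\,k^{-1/2}.\tag{1.6}$$

Now let $k$ depend on $\lambda$, and let $\lambda\to1$. Say that an asymptotic formula *survives* if it holds uniformly over all $k$-laws.

*Corollary:* Fix $m\ge1$ and $0<\eta<1/2$.

(a) The leading term of the $m$-th moment survives if $k\ge\Lambda^{2+\eta}$, but not if $k=O(\Lambda^2)$.

(b) The formula $\mathrm{Ex}[L]=\Lambda+\gamma+o(1)$ survives if $k\ge\Lambda^{4+\eta}$, but not if $k=O(\Lambda^4)$.

(c) The complete expansion of the $m$-th moment survives if $k\ge\varepsilon^{-2-\eta}$, but not if $k\le\varepsilon^{-2+\eta}$. In the latter case even the error term $O(\varepsilon\Lambda)$ in (1.3) does not survive.

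Walks with $k$-wise independent steps were studied by Benjamini, Kozma and Romik [B2], and Narayanan [N] gave moment bounds for their maximum over a fixed time. Benjamini, Gurel-Gurevich and Peled [B1] showed that $k$-wise independence determines the probability of a majority to within about $k^{-1/2}$. Diakonikolas, Gopalan, Jaiswal, Servedio and Viola [D1] extended this to all halfspaces, and Diakonikolas, Kane and Nelson [D2] treated intersections of halfspaces. These last three results bound an additive error. The events that matter for (1.2) have probabilities as small as $\varepsilon$, so an additive error of $k^{-1/2}$ is useful for them only when $k$ exceeds $\varepsilon^{-2}$. We therefore need relative errors. Sharp results on relative error are known for min-wise hashing (see Pătraşcu and Thorup [P] and Chen, Huang, Li and Wang [C]), but we know of none for the gambler's ruin.

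We borrow three ideas. The accumulation of small biases over many blocks appears in [B1]. Smoothing by a kernel with compactly supported Fourier transform, followed by Taylor expansion, is the method of Kane, Nelson and Woodruff [K] and of [D2]. The truncation of an expanded product under limited independence goes back to Even, Goldreich, Luby, Nisan and Veličković [E2].

## 2. The Construction

In this section, we shall prove Theorem 1. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and we take $c_0\le1$. We allow the walk to start from any $x\ge1$, and we put
$$u(x)=\sum_{l>x}\frac{\Delta(l)\,\omega(l)}{h(l)},\qquad W(x)=x^m+\frac{h(x)\,u(x)}{\omega(x)}.$$
We shall show by downward induction on $x$ that some $k$-law gives $\mathrm{Ex}[L^m]=W(x)$. The case $x=1$ is (1.4). For $x\ge b$, independent tosses will do. Suppose then that $x<b$, and that the assertion holds for all larger starting points.

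Consider a $k$-law with a stopping time after which the tosses are, conditionally on the past, independent with the correct bias. Let $S$ and $M$ be the position and the maximum at that time of the walk stopped at ruin. If the walk subsequently reaches $M+1$ before ruin, we switch at that moment to the law already constructed for $M+1$. The switch leaves the conditional expectation of each polynomial of degree at most $k$ unchanged, so the result is a $k$-law. The conditional expectation of $L^m$ at the stopping time becomes
$$\Pi=M^m+\frac{h(S)}{h(M+1)}\bigl(W(M+1)-M^m\bigr)=M^m+\frac{h(S)\,u(M)}{\omega(M+1)}.\tag{2.1}$$
If $x<a$, then $\omega(x+1)=\omega(x)$, and the stopping time $0$ gives $\Pi=W(x)$.

We may therefore assume $a\le x<b$. Let $U$ consist of the first $n=x^2$ tosses. Let $V$ consist of the following tosses, up to the first time their sum is $\pm2x$. Our stopping time is the end of $V$, so that $\Pi=\Pi(U,V)$. Write $H=W(x)-x^m$. Our strategy is to show that independent $U$ and $V$ miss the target by $O(|\alpha|H)$, and that a dependence between them can move the expectation by $cH/\sqrt k$ in either direction.

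We begin with the first assertion. Put $M_l=\min(l,M+1)$. By (2.1),
$$\Pi-x^m=\sum_{l>x}\Delta(l)\,{\Pr}_0[L\ge l\mid U,V]\,\frac{\omega(l)}{\omega(M_l)},$$
and therefore
$$\mathrm{Ex}_0[\Pi]-x^m=\sum_{l>x}\Delta(l)\,\frac{h(x)\,\omega(l)}{h(l)\,\omega(x)}\;\mathrm{Ex}_0\!\left[\frac{\omega(x)}{\omega(M_l)}\,\Big|\,L\ge l\right].$$
We have $|\omega(x)/\omega(M_l)-1|\le|\alpha|M_l/x$ and $M\le2x+\max_{t\le n}S_t$. For $3x\le z\le l$, the strong Markov property, (1.1) and Hoeffding's maximal inequality give
$${\Pr}_0[M\ge z\mid L\ge l]=\frac{h(z)}{h(x)}{\Pr}_0[M\ge z]\le\frac zx\exp\left(\frac{2z}x-\frac{(z-3x)^2}{2x^2}\right).$$
Thus $\mathrm{Ex}_0[M_l\mid L\ge l]\le Cx$, and
$$\bigl|\mathrm{Ex}_0[\Pi]-W(x)\bigr|\le C|\alpha|H.\tag{2.2}$$

We next construct functions of $U$ that are orthogonal to all polynomials of degree at most $k$. The position $S_n$ of the unstopped walk is even. Since $\mu n\le x$, Stirling's formula gives, for even $s$ with $|s-x|\le n$,
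$$\frac cx\,e^{-C(s-x)^2/x^2}\le{\Pr}_0[S_n=s]\le\frac Cx.\tag{2.3}$$
Let $w=\lfloor c_1x/\sqrt k\rfloor$, where $c_1$ is a small constant. We choose $C_0$ after $c_1$, large enough that $w\ge2$. Let $y$ range over those of $x,x+2w,x+4w,\ldots$ that satisfy $y+2w\le2x$. For $|i|\le k$ and even $s$ in $(y+2wi,\,y+2w(i+1)]$, put
$$\nu_y(s)=(-1)^i\binom{2k}{k+i}\Big/\binom{2k}{k},$$
and put $\nu_y(s)=0$ elsewhere. On the $i$-th interval we have $|\nu_y(s)|\le e^{-i^2/2k}$ and $|s-x|\le x+2w|i|\le n$. In particular $(s-x)^2/x^2\le2+8c_1^2i^2/k$ there. By (2.3), if $c_1$ and $c_2$ are small enough, the function
$$\rho_y(U)=\frac{c_2\,\nu_y(s)}{x\,{\Pr}_0[S_n=s]}\qquad\text{when }S_n=s$$
satisfies $|\rho_y|\le1$ everywhere, and $\rho_y\ge c$ when $y<S_n\le y+2w$.

If $P(U)$ is a polynomial of degree at most $k$, then by symmetry $\mathrm{Ex}_0[P\mid S_n=s]$ is a polynomial of degree at most $k$ in $s$. Its sum against $\nu_y$ is a combination of differences of order $2k$ and step $2w$. Thus $\mathrm{Ex}_0[\rho_yP]=0$.

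Call $V$ *successful* if its sum is $+2x$, and define its *depth* to be minus its least partial sum. If $V$ is successful and its depth lies in one of the intervals $[y,y+2w)$, put
$$A(V)=\mathrm{Ex}_0[\rho_y(U)\,\Pi(U,V)\mid V],\qquad \rho(U,V)=\rho_y(U)\operatorname{sgn}A(V).$$
Otherwise put $A=\rho=0$. By conditioning on all tosses after the $n$-th, we see that the densities $1\pm\rho$ with respect to $\Pr_0$ define $k$-laws. Under both, the tosses after $V$ remain independent, and
$$\mathrm{Ex}[\Pi]=\mathrm{Ex}_0[\Pi]\pm\mathrm{Ex}_0\bigl[|A(V)|\bigr].\tag{2.4}$$

To estimate the last term, fix $y$, an integer $d\in[y,y+w)$, and an initial part of $V$ ending at its first visit to $-d$. Let $V'$ and $V''$ be successful continuations of this initial part, of depths exactly $d$ and $d+w$ respectively. We have $\Pi(U,V')=\Pi(U,V'')$ if ruin occurs during $U$. The same is true if $S_n\le d$, since ruin then occurs by the end of the common part. It is also true if $S_n>d+w$, since the two walks then finish with the same position and maximum. In the remaining case $V'$ avoids ruin, while $V''$ causes ruin with a maximum that is no larger. By (2.1) we then have
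$$\Pi(U,V')-\Pi(U,V'')\ge\frac{h(S)\,u(M)}{\omega(M+1)}\ge0,\tag{2.5}$$
where $S$ and $M$ refer to $V'$. Moreover $\rho_y(U)\ge c$ in this case.

Suppose that $d<S_n\le d+w$ and that the walk stays in $(0,3x)$ during $U$. Then $S=M\in(3x,4x]$. By (1.1), the term of $u(x)$ with index $l\in(x,4x]$ is at most $C$ times the term with index $l+3x$. Thus $u(4x)\ge c\,u(x)$, and (2.5) is at least $cH$.

This event has probability at least $cw/x$. Indeed, given $S_n=s\in[x,2x]$, the reflection principle and the local limit theorem show that the walk touches $0$ or $3x$ with probability at most
$$e^{-2s/x}+e^{-4(3x-s)/x}+o(1),$$
uniformly as $x\to\infty$. This is less than $1/2$ if $C_0$ is large, and we apply (2.3). We conclude that
$$|A(V')|+|A(V'')|\ge A(V')-A(V'')\ge cH/\sqrt k.$$

There are at least $x/4$ choices of $d$. For each, the initial parts have total probability at least $1/2$. Given the initial part, each of the two kinds of continuation has probability at least $c/x$, by (1.1). No $V$ is counted twice, since its depth determines $d$. Therefore
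$$\mathrm{Ex}_0\bigl[|A(V)|\bigr]\ge cH/\sqrt k.$$
By (2.2), if $c_0$ is small enough, $W(x)$ lies between the two values (2.4). A mixture of $k$-laws is a $k$-law, so a suitable mixture attains $W(x)$. This completes the proof of Theorem 1.

## 3. The Smoothed Walk

In this section, we shall approximate events concerning the walk by smooth functions, at several resolutions. Fix an integer $R\ge2$ and put
$$\kappa=k^{1/(2R+6)},\qquad q=8R+24,\qquad \delta_r=\kappa^{-r},\qquad B_r=\kappa^{r+1}\qquad(0\le r\le R).$$
Thus $\kappa^q=k^4$ and $\delta_R=\kappa^3k^{-1/2}$. From now on $c$ and $C$ may depend on $R$ and $m$, and $k$ is large in terms of these. Nothing depends on $\lambda$ unless shown. Norms $\|\cdot\|_s$ are taken under $\Pr_0$. In this section and the next, $\Pr$ and $\mathrm{Ex}$ refer to an arbitrary $\lceil k/2\rceil$-law, and
$$\operatorname{disc}F=\bigl|\mathrm{Ex}[F]-\mathrm{Ex}_0[F]\bigr|.$$

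Let $\xi_t=X_t+\mu$. Consider a block of $n$ consecutive tosses, where $n$ is a power of $2$. It has $2^d$ dyadic subintervals of depth $d$, each of length $n2^{-d}$. Put
$$G_I=|I|^{-1/2}\sum_{t\in I}\xi_t,\qquad Q=\sum_I4^{-d(I)}G_I^{2q},\qquad Z=k^{-2}+\kappa^{-q}Q,$$
where $I$ runs over the dyadic subintervals and $d(I)$ is the depth. Hoeffding's lemma gives $\mathrm{Ex}_0[e^{G_I^2/4}]\le\sqrt2$. Thus $\|Q\|_2\le C$ and $\|Z\|_2\le2k^{-2}$.

Every initial segment of the block is a disjoint union of dyadic intervals of distinct depths. Since $|G_I|\le2^{d(I)/q}Q^{1/2q}$, the intervals of depth at least $D$ in this union contribute at most
$$C\sqrt n\;2^{D/q-D/2}\,Q^{1/2q}\tag{3.1}$$
in absolute value to the sum of the $\xi_t$.

Let $J\ge0$ satisfy
$$J+1\le\kappa^{R-1}.\tag{3.2}$$
Put $t_j=(4^j-1)/3$. For $0\le j<J$, block $j$ consists of the $4^j$ tosses following time $t_j$. Block $J$ follows time $t_J$, and its length may be any power of $2$ that is at least $4^J$. Let $Z_j$ be the polynomial $Z$ for block $j$. For $j<J$, put
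$$Y_j=2^{-j}\Bigl(\min_{t_j\le t\le t_{j+1}}S_t-\tfrac12\Bigr).$$
This is a function of the path during the block, including its starting point. For a block of length $n$, it changes by at most $z/\sqrt n$ when every point of a real-valued path is moved by at most $z$. Let $Y_J$ be any function of the path during block $J$ with this Lipschitz property. Let $f_j$ be the indicator of $Y_j>0$. Then $\prod_{j<J}f_j$ is the indicator of $\tau>t_J$.

To smooth block $j$, of length $n$, at level $r$, we retain the coordinates
$$w_*=n^{-1/2}\sum_{t\le t_j}\xi_t,\qquad w_I=2^{-d(I)/2}G_I\quad\text{for }2^{d(I)}\le B_r^2.$$
There are at most $2B_r^2\le k$ of them. Fix a probability density $\phi$ with all moments finite and with characteristic function supported in $[-1,1]$. (The normalized squared modulus of the Fourier transform of a smooth function supported in $[-1/2,1/2]$ will do.) Add to each coordinate an independent noise $\chi/B_r$, where $\chi$ has density $\phi$. From the noisy coordinates form the path
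$$\tilde S_t=1-\mu t+\sqrt n\,\Bigl(\tilde w_*+\sum_I\tilde w_I\Bigr),$$
where the sum is over the retained intervals in the dyadic decomposition of $(t_j,t]$. Let $\tilde Y_j$ be the value of $Y_j$ on this path.

For every sequence of tosses,
$${\Pr}_{\rm noise}\bigl[|\tilde Y_j-Y_j|>\delta_r\bigr]\le Z_j.\tag{3.3}$$
This is trivial if $Z_j\ge1$. Otherwise $Q^{1/2q}\le\kappa^{1/2}$, and by (3.1) the omitted intervals change $Y_j$ by at most $Ck^{1/q}\kappa^{1/2}/B_r=C\kappa^{-1/4}\delta_r$. Except with probability $k^{-2}$, every $|\chi|$ is at most $\kappa^{1/2}$, and then the noise changes $Y_j$ by at most $C\kappa^{-1/2}\delta_r\log k$. This proves (3.3).

We define three functions of the tosses:
$$P_j^r={\Pr}_{\rm noise}[\tilde Y_j>0],\qquad N_j^r={\Pr}_{\rm noise}\bigl[|\tilde Y_j|\le2\delta_r\bigr],\qquad e_j^r=N_j^r+Z_j.$$
By (3.3), $e_j^r\ge1$ when $|Y_j|\le\delta_r$, and $|f_j-P_j^r|\le Z_j$ otherwise. It follows from this and (3.3) that
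$$|f_j-P_j^r|\le e_j^r,\qquad e_j^r\le\mathbf 1\bigl[|Y_j|\le3\delta_r\bigr]+2Z_j,\qquad e_j^r\le3e_j^{r-1}\quad(r\ge1).\tag{3.4}$$
We call $1$, $Z_j$, $P_j^r$ and $N_j^r$ the *basic functions* of block $j$. The first two have *cost* $0$, and the last two have cost $B_r^2$.

*Lemma 1:* Let $F$ be a product of one basic function for each block, with total cost at most $k/\kappa$. Then $\operatorname{disc}F\le2^{-k}$.

*Proof:* Write $F=\Phi(w)Z^*$, where $Z^*$ is the product of the factors $Z_j$, and $w=(w_i)$ lists the retained coordinates of the smoothed factors. Let $B(i)$ be the value of $B_r$ belonging to $w_i$. The function $\Phi$ is the convolution of a $[0,1]$-valued function with the product of the noise densities. Bernstein's inequality (see Boas [B3, Ch. 11]) gives $\int|\phi^{(s)}|\le\int|\phi|=1$ for every $s$. Thus every partial derivative of $\Phi$ is bounded by the product of the corresponding $B(i)$, taken with multiplicity.

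Let $s=\lfloor k/8\rfloor$, and let $\Phi_0$ be the Taylor polynomial of $\Phi$ at $0$ of degree $2s-1$. Let $T$ be the sum of all the retained $G_I^2$ and $w_*^2$. Each block retains $O(\log k)$ depths, so the Cauchy–Schwarz inequality gives
$$|\Phi-\Phi_0|\le\frac{\bigl(\sum_iB(i)|w_i|\bigr)^{2s}}{(2s)!}\le\Psi,\qquad\text{where }\Psi=\frac{\bigl(C(k/\kappa)\,T\log k\bigr)^s}{(2s)!}.$$

A sum $T'$ of at most $k$ variables $G_I^2$ over disjoint intervals satisfies $\mathrm{Ex}_0[e^{T'/4}]\le2^{k/2}$, and so $\|T'\|_{2s}\le Ck$. The retained intervals of any one depth give such a sum. If $G_{(i)}$ is the variable $G_I$ for the whole of block $i$, then the coordinate $w_*$ of block $j$ satisfies $w_*^2\le\sum_{i<j}2^{i-j}G_{(i)}^2$, by convexity. Thus the sum of the $w_*^2$ is at most $\sum_iG_{(i)}^2$, which is another such sum. Hence $\|T\|_{2s}\le Ck\log k$, and
$$\|\Psi\|_2\le\bigl(C(\log k)^2/\kappa\bigr)^s\le2^{-k-1}.$$

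The polynomials $\Phi_0Z^*$ and $\Psi Z^*$ have degree at most $2s+2q(J+1)\le k/2$, so their expectations are the same under both laws. Since $\|Z^*\|_2\le1$, we obtain $\operatorname{disc}F\le2\,\mathrm{Ex}_0[\Psi Z^*]\le2^{-k}$. ∎

## 4. The Comparison of Products

Lemma 1 does not allow us to smooth every block at the finest level, because the cost $(J+1)B_R^2$ may be too large. In this section, we shall pass from coarse levels to fine ones, refining fewer blocks at each stage. We first need an estimate for independent tosses.

*Lemma 2:* For $A\ge1$, $0\le r\le R$ and $\mathcal I\subseteq\{0,\ldots,J-1\}$,
$$\mathrm{Ex}_0\Bigl[\prod_{j\in\mathcal I}(1+Z_j)\prod_{j<J,\ j\notin\mathcal I}(f_j+Ae_j^r)\Bigr]\le C\,k^{|\mathcal I|}\,2^{-J}\exp(CA\kappa\delta_rJ),$$
where $C$ does not depend on $A$.

*Proof:* Consider $n$ steps of the walk started at $0$, with endpoint $\sigma$ and minimum $\underline\sigma$. For integers $y\ge0$, the reflection principle gives
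$${\Pr}_0[\underline\sigma\le-y]={\Pr}_0[\sigma\le-y]+\lambda^{-y}{\Pr}_0[\sigma>y].$$
Taking differences, and using $\lambda^{-y-1}\Pr_0[\sigma=y+1]=\Pr_0[\sigma=-y-1]$, yields
$${\Pr}_0[\underline\sigma=-y]\le{\Pr}_0[\sigma=-y]+{\Pr}_0[\sigma=-y-1]\le C/\sqrt n.\tag{4.1}$$

Condition on the tosses before block $j<J$, and let $x=\max(S_{t_j},0)$. Since $2^jY_j$ is half an odd integer, (4.1) and (3.4) give the conditional bounds
$$\mathrm{Ex}_0[f_j]\le Cx2^{-j},\qquad \mathrm{Ex}_0[e_j^r]\le C\delta_r,\qquad \mathrm{Ex}_0\bigl[e_j^r|G_{(j)}|\bigr]\le C\kappa^{1/2}\delta_r.$$
For the last of these we separate the event $|G_{(j)}|>\kappa^{1/2}$, whose contribution is negligible. Optional stopping gives $\mathrm{Ex}_0[f_jS_{t_{j+1}}]\le x$. We also have $S_{t_{j+1}}\le x+2^j|G_{(j)}|$.

Put $\beta=A\kappa\delta_r$ and $V_j=\max(S_{t_j},0)+\beta2^j$. Still conditionally, we obtain
$$\mathrm{Ex}_0\bigl[(f_j+Ae_j^r)V_{j+1}\bigr]\le(1+C\beta)x+CA\delta_r\bigl(V_j+\kappa^{1/2}2^j\bigr)\le(1+C\beta)V_j,$$
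because $CA\delta_r\kappa^{1/2}\le\beta$. Since $\beta\ge k^{-1/2}$, we also have $\mathrm{Ex}_0[(1+Z_j)V_{j+1}]\le kV_j$. For $j=J-1$ we use instead
$$\mathrm{Ex}_0[f_j+Ae_j^r]\le C2^{-j}V_j,\qquad \mathrm{Ex}_0[1+Z_j]\le k2^{-j}V_j.$$
The lemma follows by applying these bounds from the last block to the first, since $V_0=1+\beta$. (The case $J=0$ is trivial.) ∎

Put $n_r=\kappa^{R-r+2}$. For $A\ge1$, call a product $F=F_0\cdots F_J$ *$(r,A)$-admissible* if there are disjoint sets $\mathcal I_{r+1},\ldots,\mathcal I_R\subseteq\{0,\ldots,J-1\}$ with $|\mathcal I_s|\le n_s$, and a number $0\le\theta\le A$, such that the following conditions hold.

1. For $j\in\mathcal I_s$, the factor $F_j$ is a linear combination of basic functions of block $j$ of cost at most $B_s^2$, and the absolute values of its coefficients sum to at most $A$. The same holds for $F_J$, with $s=R$. We call these factors *special*.
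2. Every other factor is $F_j=P_j^r+\theta e_j^r$. We call these factors *ordinary*.

*Lemma 3:* If $k$ is large in terms of $R$ and $A$, every $(r,A)$-admissible product satisfies $\operatorname{disc}F\le2^{-J-n_r/2}$.

*Proof:* We use induction on $r$. For $r=0$, expand $F$ into products of basic functions. Each has total cost at most
$$J\kappa^2+\sum_{1\le s\le R}n_s\kappa^{2s+2}+\kappa^{2R+2}\le C\kappa^{2R+4}\le k/\kappa.$$
Lemma 1 gives $\operatorname{disc}F\le(1+2A)^{J+1}2^{-k}$. This suffices, because $J$ and $n_0$ are $o(k)$.

For $r\ge1$, write each ordinary factor as $P_j^{r-1}+K_j$, and put $A'=6A+8$. By (3.4), $2|K_j|\le A'e_j^{r-1}$. Expand $F=\sum_{\mathcal I}F_{\mathcal I}$, where $\mathcal I$ is the set of ordinary factors from which $K_j$ is chosen. There are at most $k^{n_r}$ terms with $|\mathcal I|\le n_r$. Each of them is $(r-1,A')$-admissible, with $\mathcal I_r=\mathcal I$ and $\theta=0$. The sum of the remaining terms is bounded in absolute value by
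$$2^{-n_r}\sum_{\mathcal I}2^{|\mathcal I|}|F_{\mathcal I}|\le2^{-n_r}F^*,\qquad F^*=\prod_{\rm special}A(1+Z_j)\prod_{\rm ordinary}\bigl(P_j^{r-1}+A'e_j^{r-1}\bigr).$$
The product $F^*$ is also $(r-1,A')$-admissible.

We estimate $\mathrm{Ex}_0[F^*]$ by Lemma 2, using $P_j^{r-1}\le f_j+e_j^{r-1}$ and the independence of $Z_J$ from the earlier blocks. There are at most $2n_r/\kappa$ special indices below $J$, and $\kappa\delta_{r-1}J\le n_r/\kappa$ by (3.2). Thus
$$\mathrm{Ex}_0[F^*]\le CA\,2^{-J}(Ak)^{2n_r/\kappa}e^{CA'n_r/\kappa}\le2^{-J+n_r/4}.$$
Since $n_{r-1}=\kappa n_r$ and $n_r\ge\kappa^2$, the inductive hypothesis now gives
$$\operatorname{disc}F\le k^{n_r}2^{-J-\kappa n_r/2}+2^{-n_r}\bigl(2\,\mathrm{Ex}_0[F^*]+\operatorname{disc}F^*\bigr)\le2^{-J-n_r/2}.\qquad∎$$

From now on we write $\delta=\delta_R$.

*Proposition:* Suppose that (3.2) holds. For every $\lceil k/2\rceil$-law,
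$$\bigl|\Pr[\tau>t_J,\ Y_J>0]-{\Pr}_0[\tau>t_J,\ Y_J>0]\bigr|\le C(J+1)\kappa\delta\,2^{-J}+4\,{\Pr}_0\bigl[\tau>t_J,\ |Y_J|\le3\delta\bigr].$$

*Proof:* We omit the superscript $R$, and take products over $0\le j\le J$ unless otherwise shown. By (3.4),
$$\Bigl|\prod f_j-\prod P_j\Bigr|\le\prod(P_j+e_j)-\prod P_j\le\prod(f_j+2e_j)-\prod f_j.$$
Both products in the middle expression are $(R,1)$-admissible. Lemma 3 therefore gives
$$\operatorname{disc}\prod f_j\le3\cdot2^{-J-\kappa^2/2}+2\,\mathrm{Ex}_0\Bigl[\prod(f_j+2e_j)-\prod f_j\Bigr].\tag{4.2}$$

The function $g(A)=\mathrm{Ex}_0\bigl[\prod_{j<J}(f_j+Ae_j)\bigr]$ is a polynomial with non-negative coefficients. Applying Lemma 2 with $A=2/\bigl((J+1)\kappa\delta\bigr)\ge2$, we obtain
$$g(0)\le g(A)\le C2^{-J},\qquad g(2)-g(0)\le(2/A)\,g(A)\le C(J+1)\kappa\delta\,2^{-J}.$$
We have $f_J+2e_J\le3+2Z_J$, and $Z_J$ is independent of the earlier blocks. By (3.4), the expectation in (4.2) is thus at most
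$$4\bigl(g(2)-g(0)\bigr)+2\,{\Pr}_0\bigl[\tau>t_J,\ |Y_J|\le3\delta\bigr]+Ck^{-2}g(0).$$
This proves the proposition. ∎

Taking $Y_J$ to be the constant $1$, we obtain in particular
$$\Pr[\tau>t_J]\le C2^{-J}.\tag{4.3}$$

## 5. The Distribution

In this section, we assume that $J=\lfloor\log_2(1/\varepsilon)\rfloor$ satisfies (3.2), so that all smaller values do too. We shall prove that every $k$-law satisfies
$$\Bigl|\Pr[L\ge l]-\frac1{h(l)}\Bigr|\le\frac{C\kappa^3\delta\Lambda}{l}\qquad(1\le l\le\kappa/\varepsilon)\tag{5.1}$$
and
$$\Pr[L\ge l]\le C\varepsilon\,(\varepsilon l)^{-q}\qquad(l>\kappa/\varepsilon).\tag{5.2}$$

We begin with the probability of a large rise. Let $j\le\log_2(1/\varepsilon)$, let $n$ be a power of $2$, and let $U_{j,n}$ be the largest partial sum of the $n$ variables $\xi_t$ following time $t_j$. By (3.1), the indicator of $U_{j,n}\ge z>0$ is at most $C(n/z^2)^qQ$, where $Q$ is formed from these $n$ tosses. If we weight our $k$-law by $Q/\mathrm{Ex}[Q]$, the first $t_j$ tosses keep their bias and remain $(k-2q)$-wise independent. Thus (4.3), which concerns only those tosses, applies to the weighted law. Since $\mathrm{Ex}[Q]=\mathrm{Ex}_0[Q]\le C$, we obtain
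$$\Pr[\tau>t_j,\ U_{j,n}\ge z]\le C2^{-j}(n/z^2)^q.\tag{5.3}$$

Let $l\ge4$ and $J\le\log_2(1/\varepsilon)$. If the walk rises to $l/2$ or more by time $\min(t_J,\tau)$, then some $j<J$ satisfies $\tau>t_j$ and $U_{j,4^j}\ge l\,2^{(j-J)/2}/10$, because these thresholds sum to less than $l/4$. Summing (5.3) over $j$ yields
$$\Pr\Bigl[\max_{t\le\min(t_J,\tau)}S_t\ge l/2\Bigr]\le C2^{-J}(2^J/l)^{2q}.\tag{5.4}$$

To prove (5.2), take $J=\lfloor\log_2(1/\varepsilon)\rfloor$. Suppose that $L\ge l$ and that the event in (5.4) does not occur. Then $\tau>t_J$, and $S_{t_J+s}-S_{t_J}\ge l/2$ for some $s$. Let $i\ge0$ be least such that $s\le2^i4^J$. Since $\mu2^J\ge1/4$ and $l\ge2^J$, we have
$$U_{J,\,2^i4^J}\ge l/2+\mu s\ge c\,(l+2^{i+J}).$$
By (5.3), the probability of this case is at most
$$C2^{-J}\sum_{i\ge0}\left(\frac{2^i}{(l2^{-J}+2^i)^2}\right)^q\le C2^{-J}(2^J/l)^q.$$
Together with (5.4), this gives (5.2).

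To prove (5.1), we may assume $l\ge2$. Take $J=\max\bigl(0,\lfloor\log_2(l/\kappa)\rfloor\bigr)$, so that $2^{-J}\le2\kappa/l$ and $J+1\le C\Lambda$. Let the length $n$ of block $J$ be the least power of $2$ that is at least $\kappa^2l^2$. Let $\Omega$ be the maximum minus the minimum of the path during this block. We shall apply the proposition with two choices of $Y_J$:
$$Y=n^{-1/2}\max_{t_J\le t\le t_J+n}\ \min\Bigl(S_t-l+\tfrac12,\ \min_{t_J\le s\le t}S_s-\tfrac12\Bigr),\qquad Y'=\frac{l-\Omega}{2\sqrt n}.$$
Both have the required Lipschitz property.

The event $\{\tau>t_J,\ Y>0\}$ implies $L\ge l$. There are only two other ways to have $L\ge l$. The first is to reach $l$ by time $\min(t_J,\tau)$. This is impossible if $J=0$, and otherwise has probability at most $C2^{-J}\kappa^{-2q}$, by (5.4).

The second is to survive until $t_J$ and then stay in $(0,l)$ throughout block $J$, in which case $Y'>0$. Now $Y'\ge-3\delta$ implies $\Omega\le2l$. Divide the block into segments of length $Cl^2$, with $C$ so large that each independent segment has sum outside $[-2l,2l]$ with probability at least $1/2$. This shows that $\Pr_0[\Omega\le2l]\le2^{-c\kappa^2}$. Under $\Pr_0$ the variable $\Omega$ is independent of the earlier blocks, so the proposition gives
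$$\Pr[\tau>t_J,\ Y'>0]\le C(J+1)\kappa\delta\,2^{-J}.$$
The bounds on these two exceptional cases hold in particular for $\Pr_0$.

It remains to bound the probability that $|Y|\le3\delta$, under $\Pr_0$ and conditionally on the tosses up to $t_J$. Since $\sqrt n\,Y$ is half an odd integer, this probability vanishes unless $3\delta\sqrt n\ge1/2$. In that case put $v=\lceil3\delta\sqrt n\,\rceil\le C\kappa\delta l$. For an integer $y$, let $\mathcal E_y$ be the event that the walk from time $t_J$ onward enters $[l+y,\infty)$ before $(-\infty,y]$. We have $\sqrt n\,Y>y$ exactly when this happens within block $J$. Thus $|Y|\le3\delta$ implies that either $\Omega<l$ or $\mathcal E_{-v}\setminus\mathcal E_v$ occurs.

The events $\mathcal E_y$ decrease with $y$. By the gambler's ruin formula, each unit increase in $y$ lowers the probability by at most
$$\frac{h(l)-h(l-1)}{h(l)}=\frac{\varepsilon}{1-\lambda^l}\le\varepsilon+\frac1l\le\frac{2\kappa}l.$$
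The conditional probability that $|Y|\le3\delta$ is therefore at most $C\kappa^2\delta$. Applying the proposition to $Y$ and adding the exceptional cases, we obtain
$$\bigl|\Pr[L\ge l]-{\Pr}_0[L\ge l]\bigr|\le C(J+1)\kappa^2\delta\,2^{-J},$$
which yields (5.1).

## 6. The Moments and Their Expansions

In this section, we shall deduce Theorem 2 and the corollary. For (1.5), choose $R$ so that $\kappa^{m+7}\le k^\eta$. Then $q>m$. Since $\Lambda\le k^{1/2-\eta}$ and $\kappa^{R-1}=k^{1/2}\kappa^{-4}$, the assumption of Section 5 holds. Multiplying (5.1) and (5.2) by $\Delta(l)$ and summing gives
$$\bigl|\mathrm{Ex}[L^m]-\mathrm{Ex}_0[L^m]\bigr|\le C\kappa^3\delta\Lambda\sum_{l\le\kappa/\varepsilon}l^{m-2}+C\varepsilon^{1-m}\kappa^{m-q}.$$
By (1.1) and (1.2), we have $\mathrm{Ex}_0[L^m]\ge c\sum_{l\le1/\varepsilon}l^{m-2}\ge c\,\varepsilon^{1-m}$. Extending this sum to $\kappa/\varepsilon$ multiplies it by at most $C\kappa^m$. Therefore
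$$\mathrm{Err}_m(\lambda,k)\le C\kappa^{m+6}\Lambda k^{-1/2}+C\kappa^mk^{-4},$$
which yields (1.5) for large $k$.

For (1.6), apply Theorem 1 with $\alpha=c_0/\sqrt k$. If $k\le\varepsilon^{-2+\eta}$ and $\lambda$ is close to $1$, then $\log(b/a)\ge\eta\Lambda/3$. We have $\omega(l)\ge1$ for all $l$, and $\omega(l)\ge1+\alpha\eta\Lambda/6$ for $l\ge\sqrt{ab}$. When $m=1$, the terms with $l\ge\sqrt{ab}$ make up a fraction at least $c\eta$ of (1.2), with $c$ absolute, by (1.1) and (1.3). When $m>1$ the fraction is no smaller, because $\Delta$ is increasing. Comparing (1.4) with (1.2) yields (1.6).

The negative assertions of the corollary follow from (1.6). If $k=O(\Lambda^2)$, the relative error in the $m$-th moment can be bounded away from zero. If $k=O(\Lambda^4)$, the same is true of the absolute error in the mean. If $k\le\varepsilon^{-2+\eta}$, the absolute error in the $m$-th moment can exceed $\varepsilon^{1-\eta/2}$. The positive assertions of (a) and (b) follow from (1.5), applied with a sufficiently small parameter in place of $\eta$.

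Finally, suppose that $k\ge\varepsilon^{-2-\eta}$. The first $k$ tosses are independent, so the event $\tau\le k$ contributes equally to $\mathrm{Ex}[L^m]$ and $\mathrm{Ex}_0[L^m]$. Hoeffding's inequality gives $\Pr[\tau>k]\le e^{-\mu^2k/2}$, and (1.5) gives $\mathrm{Ex}[L^{2m}]=O(\varepsilon^{1-2m})$. By the Cauchy–Schwarz inequality,
$$\bigl|\mathrm{Ex}[L^m]-\mathrm{Ex}_0[L^m]\bigr|=O\bigl(\varepsilon^{-m}\exp(-\varepsilon^{-\eta}/16)\bigr).$$
This is $O(\varepsilon^N)$ for every $N$, which completes the proof of (c).
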